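# A Short Proof of the Regret Bound for Active Learning with Expert Advice

Claude

*Autonomous unpublished manuscript*

## Abstract

An active forecaster combines expert advice and sees a label only when it asks for one. Zhao, Hoi and Zhuang introduced two such forecasters, a weighted average and a greedy one. They stated that both have regret at most $\frac{\ln N}{\eta}+\frac{\eta T}{8}+\delta(T-Q)$, with $N$ experts, $T$ rounds, $Q$ requested labels, learning rate $\eta$ and tolerance $\delta$. We give one short proof for both, using only one-variable calculus. Their predictions are the slopes of a tangent and of a chord of the same concave function, so a single inequality controls the two. The proof assumes no earlier regret bound and improves $\eta T/8$ to $\eta Q/8$. It also bypasses a step of the original proof that we show to be false.

## 1 Introduction

Prediction with expert advice goes back to Littlestone and Warmuth [9] and Vovk [10], and was developed for the absolute loss by Cesa-Bianchi et al. [3]. In each round a learner hears several experts, makes a prediction and is told the label. Its aim is to lose little more than the best expert. The book [4] is the standard reference.

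Since labels can be expensive, Zhao, Hoi and Zhuang [11] proposed to skip a label whenever the experts nearly agree. They applied this rule to the exponentially weighted average forecaster and to the greedy forecaster. Hao et al. [6] continued that work, and other query rules were later studied by Kumar et al. [8] and Castro et al. [2].

The main result of [11], its Theorem 4, is a regret bound for the two active forecasters. The argument there compares each of them with a counterpart that sees every label. This takes a separate calculation for each forecaster, after which the counterparts' regret bounds are imported from [4].

We compare the active forecaster directly with the experts. A skipped round then adds at most $\delta$ to the regret, and one concavity inequality handles the remaining rounds for both forecasters. The tools are classical:

- The exponential potential comes from [9, 10].
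- The variance computation in Lemma 1 is the usual one behind Hoeffding's lemma [7], as in [1, Lemma 2.2].
- The idea that a whole interval of predictions shares one guarantee appears in [10, 3].
- Discarding examples on which the competitors agree is the principle of disagreement-based active learning [5].

Our contribution is the common tangent-and-chord treatment of the two forecasters, and the resulting complete proof.

Section 2 fixes the notation, and Section 3 contains the entire proof. Section 4 compares it with the earlier argument, and Section 5 gives closing remarks.

## 2 Problem Setting and Background

In round $t=1,\dots,T$, an instance $\mathbf x_t$ arrives and each expert $i\in[N]$ announces $f_{i,t}=f_i(\mathbf x_t)\in[0,1]$. The label $y_t\in\{0,1\}$ is arbitrary, and a prediction $p\in[0,1]$ costs $\ell(p,y_t)=|p-y_t|$. The cumulative loss of expert $i$ is $L_{i,t}=\sum_{s\le t}\ell(f_{i,s},y_s)$.

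Fix $\eta>0$. Given positive weights $w_{i,t-1}$ that sum to one, the Exponentially Weighted Average Forecaster (EWAF) and the Greedy Forecaster (GF) compute

$$\bar p_t=\sum_{i} w_{i,t-1}f_{i,t}\qquad\text{(EWAF)},\tag{1}$$

$$\bar p_t=\frac12+\frac1{2\eta}\ln\frac{\sum_i w_{i,t-1}e^{-\eta(1-f_{i,t})}}{\sum_i w_{i,t-1}e^{-\eta f_{i,t}}}\qquad\text{(GF)},\tag{2}$$

and predict $\pi_{[0,1]}(\bar p_t)$, the point of $[0,1]$ nearest to $\bar p_t$.

The *regular* versions of these forecasters see every label and use $w_{i,t}\propto\exp(-\eta L_{i,t})$. We write $p_t$ for their predictions and $L_T$ for their total loss. Both are known to satisfy [4]

$$L_T-\min_i L_{i,T}\le\frac{\ln N}{\eta}+\frac{\eta T}{8}.\tag{3}$$

We will not use (3). It comes out of our argument when every label is requested.

## 3 Regret of the Active Forecasters

Let $z_t=1$ if the label of round $t$ is requested and $z_t=0$ otherwise, and put $Q=\sum_{t\le T}z_t$. The active forecasters of [11] build their weights from the observed losses only:

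$$\widehat L_{i,t}=\sum_{s\le t}z_s\,\ell(f_{i,s},y_s),\qquad w_{i,t}=\frac{\exp(-\eta\widehat L_{i,t})}{\sum_j\exp(-\eta\widehat L_{j,t})}.$$

They predict $\widehat p_t=\pi_{[0,1]}(\bar p_t)$, and skip the label when a *confidence condition* with tolerance $\delta>0$ holds.

*Active Exponentially Weighted Average Forecaster (AEWAF).* It uses (1), with the condition $\max_{i,j}|f_{i,t}-f_{j,t}|\le\delta$.

*Active Greedy Forecaster (AGF).* It uses (2), with the condition $\max_i|f_{i,t}-\bar p_t|\le\delta$.

---

**Algorithm 1** The active forecasters of [11]

Start with $\widehat L_{i,0}=0$ for all $i$. For $t=1,\dots,T$:

1. Receive the advice, compute $\bar p_t$, and predict $\widehat p_t$.
2. If the confidence condition holds, set $z_t=0$ and keep the weights.
3. Otherwise set $z_t=1$, request $y_t$, and update the weights.

---

The following lemma contains all that we need about a single round.

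**Lemma 1.** *For both forecasters and every $t$, the number $\bar p_t$ is a convex combination of $f_{1,t},\dots,f_{N,t}$. In particular $\widehat p_t=\bar p_t$. Moreover, for either sign,*

$$\sum_i w_{i,t-1}\,e^{\pm\eta(f_{i,t}-\widehat p_t)}\le e^{\eta^2/8}.\tag{4}$$

*Proof.* Drop the time indices and let $\psi(u)=\ln\sum_i w_ie^{uf_i}$. Formulas (1) and (2) read

$$\bar p=\psi'(0)\qquad\text{and}\qquad\bar p=\frac{\psi(\eta)-\psi(-\eta)}{2\eta}.$$

Let $\mathbb E_u$ denote the average over $i$ with weights proportional to $w_ie^{uf_i}$. Differentiating gives

$$\psi'(u)=\mathbb E_u f,\qquad\psi''(u)=\mathbb E_u(f-\mathbb E_uf)^2\le\mathbb E_u\big(f-\tfrac12\big)^2\le\tfrac14.$$

In both cases $\bar p=\psi'(u)$ for some $u$ (for AGF, by the mean value theorem). This proves the first claim.

The function $g(u)=\psi(u)-u^2/8$ is concave and $g(0)=0$, so

$$\frac{g(\eta)}{\eta}\;\le\;g'(0)\;\le\;\frac{g(-\eta)}{-\eta}.\tag{5}$$

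AEWAF predicts the middle term of (5), and AGF predicts the average of the two outer terms. Either prediction lies between the outer terms, that is, $g(\pm\eta)\le\pm\eta\,\widehat p$. Exponentiating gives (4). □

We can now bound the regret $\widehat R_T=\widehat L_T-\min_iL_{i,T}$, where $\widehat L_T=\sum_{t\le T}\ell(\widehat p_t,y_t)$ counts all rounds, skipped or not.

**Theorem 2.** *For all $T$, all $\eta,\delta>0$, all advice in $[0,1]$ and all $y_1,\dots,y_T\in\{0,1\}$, both AEWAF and AGF satisfy*

$$\widehat R_T\le\frac{\ln N}{\eta}+\frac{\eta Q}{8}+\delta(T-Q).$$

*Since $Q\le T$, this implies Theorem 4 of [11], which has $\eta T/8$ as its middle term.*

*Proof.* The regret to expert $i$ in round $t$ is

$$r_{i,t}=\ell(\widehat p_t,y_t)-\ell(f_{i,t},y_t)=(2y_t-1)(f_{i,t}-\widehat p_t).$$

Since $\widehat p_t=\bar p_t$ is a convex combination of the advice, either confidence condition gives $|f_{i,t}-\widehat p_t|\le\delta$ for every $i$. The skipped rounds therefore contribute at most $\delta(T-Q)$ to $\sum_t r_{i,t}$.

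For the other rounds, let $W_t=\sum_i\exp\big(\eta\sum_{s\le t}z_sr_{i,s}\big)$. Its $i$-th term is $\exp(-\eta\widehat L_{i,t})$ times a factor independent of $i$, and so equals $w_{i,t}W_t$. By (4),

$$W_t=W_{t-1}\sum_iw_{i,t-1}e^{\eta z_tr_{i,t}}\le W_{t-1}\,e^{z_t\eta^2/8}.$$

As $W_0=N$, every term of $W_T$ is at most $Ne^{Q\eta^2/8}$. Hence $\sum_tz_tr_{i,t}\le\frac{\ln N}{\eta}+\frac{\eta Q}{8}$ for every $i$. Add the two contributions and maximize over $i$. □

*Remark.* Theorems 2 and 3 of [11] say that each confidence condition implies $|p_t-\widehat p_t|\le\delta$. We did not need them, but they now take one line. The proof of Lemma 1 applies to any weights, so $p_t$ is also a convex combination of the advice, and $|p_t-\widehat p_t|\le\max_i|f_{i,t}-\widehat p_t|\le\delta$.

Hannan consistency, in the sense $\widehat R_T=o(T)$ used in [11], follows with parameters that do not depend on $Q$.

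**Corollary 3.** *Let $N\ge2$, $a>0$, $\eta=\sqrt{8\ln N/T}$ and $\delta=a\eta$. Then*

$$\widehat R_T\le\big(1+\max\{1,8a\}\big)\sqrt{(T/8)\ln N}.$$

*For $a\le1/8$ this equals $\sqrt{(T/2)\ln N}$, the value of the bound (3) for the regular forecasters.*

*Proof.* We have $\frac{\eta Q}{8}+\delta(T-Q)\le\max\{1,8a\}\frac{\eta T}{8}$ and $\frac{\ln N}{\eta}=\frac{\eta T}{8}=\sqrt{(T/8)\ln N}$. Apply Theorem 2. □

## 4 Comparison with the Earlier Proof

Nothing in this section is needed for Theorem 2. The comparison concerns [11]; we have not had access to the proofs in [6].

### 4.1 Steps That Are Removed

The argument of [11] has four parts:

1. A double-sum identity compares AEWAF with EWAF.
2. A longer estimate with two auxiliary families of weights compares AGF with GF.
3. These comparisons are summed over time.
4. The bound (3) is quoted for both regular forecasters.

The last part rests in turn on Hoeffding's lemma, a potential argument, and a further argument for GF. The further argument identifies the clipped formula (2) as the solution of a one-step minimax problem, so that GF inherits the guarantee of EWAF [4, Theorem 2.2 and Section 3.4].

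Section 3 has no counterpart of the first three parts. They can also be avoided by splitting the rounds as we do and quoting (3) on the queried subsequence, but that leaves all of the fourth part inside the citation. Our proof shortens this part too. It keeps only the variance bound and the potential. The minimax argument is replaced by the fact that an interval contains its midpoint, and clipping never occurs.

### 4.2 A Counterexample to the Summation Step

The third part of the argument in [11] asserts that

$$\widehat L_T-L_T\le\delta(T-Q).\tag{6}$$

This charges nothing for the queried rounds. After one skipped label, however, the active and regular forecasters can have different weights in every later round.

**Proposition 4.** *Fix $\eta>0$ and $0<\delta<1/2$. For both AEWAF and AGF, the difference $\widehat L_T-L_T$ can be arbitrarily large while $N=2$ and $T-Q=1$. Thus (6) is false in general.*

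*Proof.* In round 1 let the advice be $(0,\delta)$ and the label be $0$. The active and regular forecasters make the same prediction, which lies in $[0,\delta]$, and the active one skips the label. In the next $2m$ rounds let the advice be $(0,1)$ and the labels be $0,1,0,1,\dots$. All these labels are requested, since $\delta<1/2$.

Let $d$ be the recorded loss of expert 2 minus that of expert 1, and put $h(d)=1/(1+e^{\eta d})$. For the advice $(0,1)$ we have $\psi'(u)=h(d-u/\eta)$. The prediction is therefore

$$H(d)=h(d)\ \text{ under (1)},\qquad H(d)=\tfrac12\int_{-1}^{1}h(d+v)\,dv\ \text{ under (2)}.$$

Each pair of rounds costs $1+H(d)-H(d+1)$ and restores $d$. The active forecaster starts each pair at $d=0$, and the regular one at $d=\delta$. Hence $\widehat L_T-L_T=mc$, where

$$c=\big[H(1+\delta)-H(\delta)\big]-\big[H(1)-H(0)\big].$$

The derivative $h'(d)=-\eta/\big(4\cosh^2(\eta d/2)\big)$ is strictly increasing in $|d|$. So $H$ is strictly convex on $[0,\infty)$ under (1). The same holds under (2), because $H''(d)=\frac12[h'(d+1)-h'(d-1)]>0$ for $d>0$. Thus $c>0$, and $mc\to\infty$ as $m\to\infty$. □

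For example, AEWAF with $\eta=4\ln2$, $\delta=1/4$ and $T=5$ gives

$$\widehat L_T-L_T=2\Big(\frac1{33}-\frac13-\frac1{17}+\frac12\Big)=\frac{155}{561}>\frac14=\delta(T-Q).$$

## 5 Conclusion

The regret bound of Zhao, Hoi and Zhuang is true, even with $Q$ in place of $T$ in its middle term, although the intermediate inequality (6) is not. For both forecasters it follows from the slope inequality (5) and one telescoping product.

Like the original statement, Theorem 2 does not bound the number of requests. If the advice contains both $0$ and $1$ in every round and $\delta<1/2$, then $Q=T$. Guarantees on label complexity need further assumptions on the data, such as those made for other query rules in [2, 8].
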